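# Adam Trains Narrow, Randomly Initialized Deep Linear Networks in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a network with i.i.d. Gaussian weights is much deeper than it is wide, gradients and curvature vanish and gradient descent stalls. It has been suggested that adaptive methods train such networks regardless of depth. We prove this for linear networks with one output. From Xavier initialization, at any width $d\le L/\log^2L$ and on any fixed data set, AdamW with constant layerwise learning rates reaches the global minimum to inverse polynomial accuracy in a number of steps polynomial in the depth $L$. At fixed width, the rates after the input layer can be taken nearly equal, and exactly equal when the variance is slightly below its critical value. We also show that the RMSprop flow needs a time independent of depth, both to solve the linear problem and to leave the plateau of a ReLU network, whenever it starts on the favorable side of the plateau. In contrast, SGD stays on the plateau for $e^{\Omega(L/d)}$ steps, in linear and ReLU networks alike.

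## 1 Introduction and related work

The initializations of Glorot and Bengio (2010) and He et al. (2015) preserve the second moment of the forward pass. They do not preserve its typical size, which decays exponentially in the ratio of depth $L$ to width $d$ (Hanin and Nica, 2020). Orvieto et al. (2021) observed that curvature vanishes along with the gradient, so that training starts on a plateau. They argued that this defeats SGD, while adaptive methods can optimize networks of any depth. The second claim rested on experiments and on a calculation for an approximate flow, at width one and with all weights equal.

For gradient descent on linear networks, the role of width is understood. Shamir (2019) proved an exponential lower bound at width one, and Hu et al. (2020) extended it to $d\le L^{1-\Omega(1)}$. Du and Hu (2019) proved fast convergence when $d$ is at least of order $L$. The known efficient guarantees for narrower networks replace i.i.d. weights by balanced, identity-like or orthogonal ones (Arora et al., 2019; Wu et al., 2019; Hu et al., 2020; Elkabetz and Cohen, 2021). One can also raise the variance until the Lyapunov exponent is zero (Sussillo and Abbott, 2014; Kogler et al., 2026), but these works concern the network before training.

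Much less is known for adaptive methods. Staib et al. (2019) treat saddles with a quantitative amount of negative curvature. Vaswani et al. (2026) obtain fast rates under non-uniform smoothness and gradient domination. Jacobs et al. (2026) and Sabanayagam and Lucey (2026) study sign-like flows on diagonal networks and on individual spectral modes. To our knowledge, no standard first-order optimizer was known to train a narrow, fully connected, Xavier-initialized network in time polynomial in $L$.

The difficulty is that the output must grow by an exponential factor. The weights therefore leave the region in which the network can be linearized. Along the way, the Hessian could become exponentially larger than the gradient, and then every inverse polynomial step would be too long. We show that this does not happen.

We make three contributions.

- We prove that gradient and curvature vanish on a whole ball around the initialization, for linear and ReLU networks. This gives an $e^{\Omega(L/d)}$ lower bound for SGD (Section 3).
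- We prove a gradient inequality whose constant does not depend on depth, and deduce depth-independent training times for the RMSprop flow (Section 4).
- As our main result, we prove that discrete, noise-free AdamW trains narrow linear networks in polynomially many steps (Theorem 6). Hence the requirement that width grow linearly with depth is a limitation of gradient descent, and can be removed without changing the initialization.

**Scope.** These results do not settle the claim of Orvieto et al. in full. They concern one output, and the upper bounds use full-batch gradients. The discrete upper bound is for linear networks and uses layerwise learning rates. For ReLU networks we prove escape from the plateau in continuous time, and not global convergence.

## 2 Notation and setting

Fix data $(x_i,y_i)\in(\mathbb R^p\setminus\{0\})\times\mathbb R$, $i=1,\dots,n$. We consider

$$
h_0=x,\qquad h_\ell=\phi(W_\ell h_{\ell-1}),\qquad f(x)=W_Lh_{L-1},\qquad \mathcal L(W)=\frac1{2n}\sum_i\big(f(x_i)-y_i\big)^2 .
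$$

Here $W_1\in\mathbb R^{d\times p}$, $W_L\in\mathbb R^{1\times d}$, the other layers are $d\times d$, and $\phi$ is the identity or the ReLU. We write $\mathcal L_0$ for the loss of the zero function and $g_\ell=\nabla_{W_\ell}\mathcal L$.

The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $|\cdot|_1,|\cdot|_\infty$ are entrywise norms. All statements are for large $L$, and "w.h.p." means with probability $1-o(1)$. Multiplicative constants $c,C>0$ may depend on the data and on Adam's momentum parameters.

In the linear case, $f(x)=\langle P,x\rangle$ with

$$
a=(W_L\cdots W_2)^\top,\qquad P=W_1^\top a .
$$

The loss is a convex quadratic in $P$. We denote its gradient by $r$, a minimizer by $P_*$, and its minimum by $\mathcal L_*$. Then

$$
g_1=ar^\top,\qquad \mathcal L-\mathcal L_*\le C|r|_1^2 . \tag{1}
$$

**Assumption (Random initialization).** All weights are i.i.d. $\mathcal N(0,\sigma^2)$, with $1/4\le d\sigma^2\le4$ and $d\le L$.

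This includes LeCun ($\sigma^2=1/(3d)$), Xavier ($\sigma^2=1/d$, linear networks) and He initialization ($\sigma^2=2/d$, ReLU networks). Let $\chi_k$ be the norm of a standard Gaussian vector in $\mathbb R^k$, and put

$$
\delta=-\mathbb E\log(\sigma\chi_d).
$$

The *critical* (Lyapunov) variance is the one with $\delta=0$. We use the following known facts (Newman, 1986; Hanin and Nica, 2020).

**Proposition 1 (Forward pass).** Under Xavier or He initialization, $\mathbb E|h_\ell|\le e^{-c\ell/d}|x|$. In linear networks, $\log(|h_{L-1}|/|x|)$ and $\log|a|$ are sums of $L-1$ i.i.d. terms with mean $-\delta$ and variance $\Theta(1/d)$. We always have $\delta<2$, and $1/(2d)<\delta<1/d$ for Xavier initialization.

*Proof.* Each layer multiplies the norm by an independent copy of $\sigma\chi_K$, where $K$ is the number of active units. Thus $K=d$ or $K\sim\mathrm{Bin}(d,1/2)$. The first claim follows from $\mathbb E\chi_k\le\sqrt{k-c}$ for $k\ge1$ and Jensen's inequality. For the rest, $\log\chi_d^2$ has mean $\log2+\psi(d/2)$ and variance $\psi'(d/2)$, where $\psi$ is the digamma function, and $1/(2x)<\log x-\psi(x)<1/x$. ∎

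## 3 Vanishing in MLPs and implications for SGD

Let $H=\max_i|h_{L-1}(x_i)|$ at initialization.

**Theorem 2 (Vanishing on a ball).** There is an absolute constant $C$ such that, w.h.p., the following holds for linear and ReLU networks. If $\max_\ell\|W_\ell-W_\ell(0)\|\le L^{-C}$, then every $f(x_i)$ is smooth at $W$. Its value and its first and second partial derivatives are at most $L^CH$ in magnitude.

The proof is in Appendix A.

**Corollary 3 (SGD stays on the plateau).** Suppose each step changes each weight by at most $\bar\eta$ times the largest mini-batch gradient entry seen so far. W.h.p., if $H\le1$, then $|\mathcal L-\mathcal L_0|\le L^CH$ during the first $L^{-C}/(\bar\eta H)$ steps.

In particular, take Xavier or He initialization, $d\le L/\log^2L$ and $\bar\eta\le e^{cL/d}$. Then w.h.p. the loss stays within $e^{-cL/d}$ of $\mathcal L_0$ for $e^{cL/d}$ steps.

*Proof.* Inside the ball of Theorem 2, all mini-batch gradient entries are at most $L^{O(1)}H$. This bounds the exit time from below. For the second claim, apply Markov's inequality to $H$. ∎

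The corollary covers momentum and arbitrary layerwise learning rates. For linear networks it essentially recovers the bound of Hu et al. (2020). For ReLU networks, Cheridito et al. (2021) showed that SGD fails when the network is dead at initialization. Corollary 3 also applies for $d\ge2\log_2L$, where the network is alive w.h.p.

**Consequences for the choice of variance.** Consider linear networks of fixed width and $\bar\eta\le L^{O(1)}$. If $\delta\ge L^{-1/3}$, SGD needs $e^{\Omega(\delta L)}$ steps w.h.p., by Proposition 1 and Chebyshev's inequality.

**Consequences for Adam.** Adam with learning rate $\eta$ and stabilizer $\varepsilon$ satisfies the hypothesis with $\bar\eta=\eta/\varepsilon$. An exponentially small $\varepsilon$ is therefore necessary in what follows.

In linear networks $f$ is affine in each layer. So Theorem 2 still holds if $K$ of the layers are replaced by arbitrary matrices of polynomial norm, at the price of a factor $L^{O(K)}$. This has two consequences. First, weight decay on $W_1$ does not help SGD. Second, from Xavier initialization, any method that keeps the weights polynomially bounded must move $\Omega(L/(d\log L))$ layers out of the ball.

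## 4 Curvature adaptation of the RMSprop flow

We first consider the continuous-time model of Orvieto et al. For every weight $w$, with gradient entry $g$,

$$
\dot w=-g/s,\qquad s=\sqrt{\mathbf v+\varepsilon^2},\qquad \dot{\mathbf v}=\lambda(g^2-\mathbf v),\qquad \mathbf v(0)=0 . \tag{2}
$$

For ReLU networks the gradient is a Clarke subgradient (see Appendix B). In that case we assume in this section that the inputs are linearly independent and that $y_{\min}=\min_i|y_i|>0$.

Let $A=\mathcal L_0-\mathcal L$. Define the target level $A_*=\mathcal L_0-\mathcal L_*$ for linear networks, assumed positive, and $A_*=y_{\min}^2/(16n)$ for ReLU networks. Put $\omega(x)=\min\{Lx,\sqrt x\}$.

**Lemma 4 (Gradient inequality).** Suppose $0<A\le A_*$, and let $R$ bound both $|W_1|_\infty$ and $\frac1L\sum_\ell|W_\ell|_\infty$. Then

$$
\sum_\ell|g_\ell|_1\ge\frac cR\,\omega\big(\min\{A,A_*-A\}\big),
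$$

where $c$ depends only on the data.

*Proof.* Let $\mathbf f$ be the vector of outputs, and normalize the inner product on $\mathbb R^n$ by $1/n$. Then $A=\langle y,\mathbf f\rangle-|\mathbf f|^2/2$. Euler's identity gives $\langle g_\ell,W_\ell\rangle=|\mathbf f|^2/2-A$ for every $\ell$.

If $|\mathbf f|^2\le A$, then $|g_\ell|_1\ge A/(2|W_\ell|_\infty)$. The sum over $\ell$ is at least $LA/(2R)$.

Now let $|\mathbf f|^2>A$. In the linear case $|\mathbf f|\le CR|a|_1$, so (1) gives $|g_1|_1\ge c\sqrt{A(A_*-A)}/R$.

In the ReLU case, choose matrices $E_i$ with $E_ix_i=x_i$ and $E_ix_k=0$ for $k\ne i$. Replacing $W_1$ by $W_1(I+tE_i)$ multiplies $\mathbf f_i$ by $1+t$ and fixes the other outputs. Hence

$$
z:=\max_i|(y_i-\mathbf f_i)\mathbf f_i|\le CR|g_1|_1 .
$$

If $|\mathbf f_i|\le|y_i|/2$ for all $i$, then $z\ge c|\mathbf f|\ge c\sqrt A$. Otherwise $A=\langle y-\mathbf f,\mathbf f\rangle+|\mathbf f|^2/2\ge2A_*-z$, so $z\ge A_*\ge c\sqrt A$. ∎

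**Theorem 5 (Depth-independent time).** Let $R\ge1$ bound the initial weights as in Lemma 4, and suppose $A(0)\ge e^{-RL}$. Let $N$ be the number of weights, $0<\varepsilon\le e^{-2RL}/N$ and $\lambda\ge\log(1/\varepsilon)$. There is a time $T_0$, depending only on $R$ and the data, such that every solution of (2) satisfies

$$
A(T_0)\ge A_*-e^{-L}.
$$

Up to time $T_0$, no weight moves by more than $T_0+C$.

*Proof.* Let $S=\sum(s-\varepsilon)$ and $\Psi=A-S/\lambda$, with sums over all weights. Since $\dot A=\sum g^2/s$ and $\dot s=\lambda(g^2-s^2+\varepsilon^2)/(2s)$,

$$
\dot\Psi=\frac12\sum\Big(\frac{g^2}s+s-\frac{\varepsilon^2}s\Big)\ge\max\Big\{\sum|g|-N\varepsilon,\ \frac\lambda2(A-\Psi)\Big\}. \tag{3}
$$

So $\Psi$ is nondecreasing and positive, and $S\le\lambda\mathcal L_0$. For each weight,

$$
\int_0^t\dot w^2=\int_0^t\frac{\mathbf v+\dot{\mathbf v}/\lambda}{\mathbf v+\varepsilon^2}\le t+\frac2\lambda\log\Big(1+\frac{\lambda\mathcal L_0}\varepsilon\Big)\le t+C .
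$$

By Cauchy–Schwarz, the weight has moved by at most $t+C$.

As long as $A\le A_*-e^{-L}$, we have $x:=\min\{\Psi,A_*-\Psi\}\ge e^{-RL}$. If $A-\Psi\ge x/2$, then (3) gives $\dot\Psi\ge Lx/4$. Otherwise $\min\{A,A_*-A\}\ge x/2$, and Lemma 4 applies. On any fixed time interval the term $N\varepsilon$ is negligible, so in both cases

$$
\dot\Psi\ge\frac{c\,\omega(x)}{R+C+t}.
$$

The integral of $d\Psi/\omega(x)$ is at most $2\int_{e^{-RL}}^{A_*}\big(\frac1{Lx}+\frac1{\sqrt x}\big)dx\le2R+C$. The integral of $dt/(R+C+t)$ diverges. This bounds the time needed, and $A$ never decreases afterwards. ∎

**Consequences for Xavier and He initialization.** Let $d\le L/\log^2L$, and also $d\ge2\log_2L$ in the ReLU case. For a large constant $R$, the hypotheses on $W(0)$ hold with probability arbitrarily close to $1/2$ (Appendix B). With probability arbitrarily close to one, they hold for one of the two signs of $W_L$. On these networks the flow makes constant progress in constant time, with bounded mean square speed, while SGD needs $e^{\Omega(L/d)}$ steps.

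## 5 Adam in linear MLPs of arbitrary width

Theorem 5 gives no bound on the number of iterations, because it does not control the curvature along the trajectory. We now treat the discrete algorithm (Kingma and Ba, 2015; Loshchilov and Hutter, 2019).

Fix $0\le\beta_1\le\beta_2<1$. This includes the default values, RMSprop with bias correction, and regularized sign descent. Starting from $\mathbf m_{-1}=\mathbf v_{-1}=0$, set coordinatewise

$$
\mathbf m_t=\beta_1\mathbf m_{t-1}+(1-\beta_1)g(t),\qquad \mathbf v_t=\beta_2\mathbf v_{t-1}+(1-\beta_2)g(t)^2,
$$

$$
U(t)=\frac{\mathbf m_t/(1-\beta_1^{t+1})}{\sqrt{\mathbf v_t/(1-\beta_2^{t+1})}+\varepsilon}.
$$

All layers are updated simultaneously. The weight decay is $1$ on the input layer and $0$ elsewhere:

$$
W_1\leftarrow(1-\eta_1)W_1-\eta_1U_1,\qquad W_\ell\leftarrow W_\ell-\eta_\ell U_\ell\quad(\ell\ge2). \tag{4}
$$

**Theorem 6 (Polynomial-time training).** Consider a linear network, fix $k\ge1$, and let $\varepsilon=e^{-5L}$. In each case below there are constant learning rates $\eta_1,\dots,\eta_L\in(0,1)$, independent of the data and of the sampled weights, such that w.h.p. the iterates (4) satisfy

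$$
\min_{t\le L^C}\mathcal L(W(t))\le\mathcal L_*+L^{-k}.
$$

**(a)** The initialization is Xavier and $1\le d\le L/\log^2L$. The exponent $C$ depends only on $k$.

**(b)** The width and the variance are fixed, with $\delta>0$, as for Xavier or LeCun initialization. For any fixed $\kappa\in(0,1]$, the rates $\eta_2,\dots,\eta_L$ can be chosen within a factor $L^\kappa$ of each other. The exponent depends on $d,k,\kappa$.

**(c)** The width is fixed and $L^{-1/3}\le\delta\le(\log L)^{-9}$. One can take $\eta_2=\dots=\eta_L$. The exponent depends on $d,k$.

Case (a) covers the whole range of widths in the lower bound of Hu et al. (2020). In all three cases SGD needs $e^{\Omega(\delta L)}$ steps, by Section 3. We have not optimized the exponents, and they are large.

**Idea of the proof.** A product of $O(d\log L)$ Gaussian matrices has rank one up to a polynomially small error. We cut the network inside such products. Each resulting block then acts essentially through one scalar $F_j$, so the network behaves like a width-one chain with factors $F_j$. This step is a form of the avalanche principle of Goldstein and Schlag (2001), and we need it for derivatives as well. As long as no $F_j$ is too small relative to its block, the first and second derivatives of $a$ are at most polynomially larger than $|a|$.

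The main point is that Adam preserves this condition. By Euler's identity, its sign-like steps increase every $|F_j|$ at least as fast as an upper bound for the norm of the block. This is a blockwise analogue of the margin monotonicity of Lyu and Li (2020).

That argument needs the loss to favor a larger output. We ensure this through the input layer. Under AdamW it performs approximate Frank–Wolfe steps (Xie and Li, 2024), which keep $\langle r,P\rangle$ negative at almost every step until the loss is nearly optimal. Appendix C gives the proof.

## 6 Conclusion and outlook

Vanishing gradients and curvature stop SGD in networks that are much deeper than wide. For linear networks with one output, they do not stop AdamW. The near rank-one structure of long random products is what makes the proof work, because it splits the network into blocks that can be controlled separately.

Three questions remain open. The first is whether a single learning rate suffices in discrete time at Xavier variance, as it does for the flow. The second is a discrete-time guarantee for ReLU networks. The third concerns several outputs. There the second singular direction has an exponentially smaller gradient than the first, and coordinatewise rescaling may not be enough.

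## Appendix A: Proof of Theorem 2

Fix an input. Let $\mathbf D_\ell$ be its diagonal matrices of gates at initialization, and put $\mathbf J_{j,i}=\mathbf D_jW_j\cdots\mathbf D_{i+1}W_{i+1}$, with $\mathbf J_{i,i}=I$.

**Jacobians relative to the forward pass.** For a fixed unit vector $e$, decompose

$$
|h_i|\,\mathbf J_{j,i}e=s_jh_j+\xi_j,\qquad \xi_j\perp h_j,\qquad t_j=|\xi_j|/|h_j|.
$$

Set $s_j=t_j=0$ once $h_j=0$. Given the first $j$ layers, $W_{j+1}h_j$ and $W_{j+1}\xi_j$ are independent Gaussian vectors, and the gates depend only on the first. Given that $K\ge1$ units are active,

$$
t_{j+1}=t_j\,\frac{\chi_{K-1}}{\chi_K},\qquad |s_{j+1}-s_j|=t_j\,\frac{\chi_1}{\chi_K}, \tag{5}
$$

with numerators independent of the denominator and $\chi_0=0$.

The Gamma function formula for moments gives $\mathbb E[\chi_{K-1}/\chi_K]=1$ for $K\ge2$. Also $\mathbb E(\chi_1/\chi_K)^{1/2}\le C$. Hence $\mathbb E\,t_j^{1/2}\le1$ and $\mathbb E|s_j|^{1/2}\le CL$.

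Put $Q=L^{12}$. Apply Markov's inequality with a union bound over inputs, pairs of layers and basis vectors $e$. Together with elementary Gaussian bounds, this shows that w.h.p.:

- $\|\mathbf J_{j,i}\|\le Q|h_j|/|h_i|$ whenever $h_j\ne0$;
- every entry of $W_\ell h_{\ell-1}$ has magnitude at least $|h_{\ell-1}|/Q$;
- $\|W_\ell\|\le Q$ for all $\ell$.

In particular, $|h_{\ell-1}|\le Q|h_\ell|$ whenever $h_\ell\ne0$.

**Perturbation.** Perturb each layer by at most $Q^{-6}$ in operator norm, keeping the gates frozen. Expand the perturbed product $\tilde{\mathbf J}_{j,i}$. Each inserted perturbation multiplies the bound $Q|h_j|/|h_i|$ by at most $Q^2Q^{-6}$. So, if $h_j\ne0$,

$$
\|\tilde{\mathbf J}_{j,i}-\mathbf J_{j,i}\|\le Q\big((1+Q^{-4})^L-1\big)\frac{|h_j|}{|h_i|}\le2LQ^{-3}\frac{|h_j|}{|h_i|}.
$$

Taking $i=0$, the preactivations of layer $j+1$ change by at most $3LQ^{-2}|h_j|<|h_j|/Q$. By induction over layers, the true gates equal the frozen ones, up to and including the first dead layer if there is one.

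If there is a dead layer, $f$ vanishes on the ball. Otherwise $f$ is multilinear there. Its value and its partial derivatives of order at most two are products of at most three Jacobians with the input and possibly $W_L$. The ratios $|h_j|/|h_i|$ telescope up to factors $Q$, which gives the bound $CQ^6|h_{L-1}|$. ∎

## Appendix B: Complements to Theorem 5

**The flow for ReLU networks.** A solution of (2) is an absolutely continuous curve with $g(t)$ in the Clarke subdifferential $\partial\mathcal L(W(t))$ for almost every $t$. The scaling identities used in Lemma 4 hold at points of differentiability. They extend to $\partial\mathcal L$ by taking limits and convex combinations.

We use the chain rule of Davis et al. (2020, Theorem 5.8). If $\mathcal L$ is locally Lipschitz and semialgebraic and $W(t)$ is absolutely continuous, then for almost every $t$ we have $\frac d{dt}\mathcal L(W)=\langle g,\dot W\rangle$ for all $g\in\partial\mathcal L(W)$.

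To see that solutions exist, solve (2) for mollifications of $\mathcal L$. On a short interval, a subsequence of $(W,\mathbf v)$ converges uniformly, and the gradients converge weakly in $L^2$ to a selection of $\partial\mathcal L(W)$. The integral $\int\sum g^2/s$ equals the decrease of the loss, both for the approximations and, by the chain rule, for the limit. So the gradients converge strongly, and the limit solves (2). The displacement bound in Theorem 5 excludes blow-up.

**The initial condition.** The bounds on $|W_\ell(0)|_\infty$ fail with probability $O(1/R)$, by Markov's inequality. A given input dies with probability at most $L2^{-d}\le1/L$ in the ReLU case. Since $\mathbb E[(\sigma\chi_K)^{-1/2};K\ge1]\le C$, Markov's inequality and Proposition 1 give $e^{-CL}\le|\mathbf f|\le e^{-cL/d}$ w.h.p.

We claim that $|\langle y,\mathbf f\rangle|\ge cL^{-3}|\mathbf f|$ w.h.p. In the linear case this holds because $P$ is an isotropic Gaussian vector given $a$, and $\sum_iy_ix_i\ne0$.

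In the ReLU case, consider the event $|\langle y,\mathbf f\rangle|<L^{-3}|\mathbf f_i|$. Replace $W_1$ by $W_1(I+tE_i)$ for $t=jL^{-2}$, $j=1,\dots,L$. At most one of these $L$ networks lies in the event. Each has a law within total variation distance $C\sqrt d/L$ of the original law. So the event has probability $O(L^{-1/2})$, which proves the claim.

Thus $A(0)\ge e^{-RL}$ w.h.p. whenever $\langle y,\mathbf f\rangle>0$. Flipping $W_L$ reverses this sign and preserves the law.

## Appendix C: Proof of Theorem 6

### C.1 Learning rates

We choose large constants in the order $C_0,C_1,C_2$, with $C_0\ge40$, and set

$$
D=L^{C_0},\qquad m=\lceil C_1d\log L\rceil,\qquad \gamma=L^{-C_2}.
$$

The remaining parameters depend on the case.

| Case | $\theta$ | $b$ | $q$ | $\tau$ |
|---|---|---|---|---|
| (a) | $L^{-4}$ | $1$ | $1$ | $L^{13C_1}$ |
| (b) | $L^{-\kappa/9}$ | $\lceil\log L\rceil$ | $\lceil18/\kappa\rceil$ | a large constant depending on $C_1,d$ |
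| (c) | $1/\log L$ | $0$ | $\lceil\log L\rceil$ | $1$ |

Put $\rho=\theta^7$. In all cases $d^2\theta\to0$ and $\theta^{-10}\le D$.

Divide layers $2,\dots,L$ into consecutive *cells* of $3m$ layers, the last cell absorbing the remainder. In every cell except the first and the last, the first $2m$ layers form a *pair* of *windows* of length $m$, and the next $b$ layers are *fast*. The first $m$ and the last $m$ of the layers $2,\dots,L$ also form windows. Every layer $\ell\ge2$ that is not fast is *slow*. We take

$$
\eta_1=\gamma,\qquad \eta_{\rm fast}=\gamma^2,\qquad \eta_{\rm slow}=\gamma^2\theta^8/\tau,\qquad T=\lceil\tau/\gamma^2\rceil .
$$

For $\ell\ge2$, define $w_\ell(t)=1+|W_\ell(0)|_\infty+\eta_\ell t$.

### C.2 Structure of the initialization

For a matrix $X$, let $u(X)$ and $v(X)$ be its top left and right singular vectors, and let $\Lambda^2X$ be its second exterior power. A superscript $0$ denotes a value at initialization.

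Take an interval of layers and remove a subset $S$. Let $\Pi_S$ be the product, over the remaining subintervals, of the operator norms of their initial matrix products. Empty products have norm one. Thus $\Pi_\emptyset$ is the norm of the whole product. For square layers and $d\ge2$, define $\Pi'_S$ in the same way with $\|\Lambda^2\cdot\|$.

**Lemma 7 (Splitting a Gaussian product).**

$$
\mathbb E(\Pi_S/\Pi_\emptyset)^{1/2}\le(C\sqrt d)^{|S|},\qquad \mathbb E(\Pi'_S/\Pi'_\emptyset)^{1/2}\le(C\sqrt d)^{|S|}.
$$

*Proof.* Condition on the layers outside $S$, and propagate the top right singular vector of the first piece. Suppose a vector $x$ enters $W_\ell$, $\ell\in S$, and the next piece is $X$. Then $|XW_\ell x|\ge\|X\|\,|v(X)^\top W_\ell x|$. Given the past, the last factor has the law of $\sigma|x|\chi_1$. So $\Pi_\emptyset/\Pi_S$ is at least a product of $|S|$ independent copies of $\sigma\chi_1$.

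For $\Lambda^2$, the same argument propagates a decomposable bivector. Each factor becomes $\sigma^2$ times the absolute determinant of a standard Gaussian $2\times2$ matrix, which has the law of $\chi_1\chi_2$. Both $\chi_1$ and $\chi_1\chi_2$ have a finite moment of order $-1/2$. ∎

A value of a slow layer is *admissible* if it is a complex matrix within operator distance $\rho$ of the initial value. A window is *good* if, for all admissible values, its product $X$ satisfies

$$
\|X-X^0\|\le\theta^3\|X^0\|,\qquad \|\Lambda^2X\|\le D^{-10}\|X^0\|^2 . \tag{6}
$$

A pair, with first window $Y$ and second window $X$, is *good* if both windows are good and $|\langle u(Y^0),v(X^0)\rangle|\ge\theta$.

Cut the network in the middle of every good pair. This gives *blocks* $I_1,\dots,I_J$ of layers, with products $B_j=Y_jM_jX_j$. Here $X_j$ and $Y_j$ are the first and last windows of the block. Define

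$$
u_j=u(Y_j^0),\qquad v_j=v(X_j^0),\qquad F_j=u_j^\top B_jv_j .
$$

Then $a^\top=B_J\cdots B_1$ and $|\langle u_j,v_{j+1}\rangle|\ge\theta$. We also put $F_0=a^\top v_1$ and $I_0=\{2,\dots,L\}$.

Let $S_j$ be the set of fast layers in block $j$. With $S$ ranging over subsets of the layers of $M_j$, set

$$
\bar M_j=\sum_{S\supseteq S_j}\rho^{|S\setminus S_j|}\,\Pi_S,\qquad N_j(t)=\|Y_j^0\|\,\|X_j^0\|\,\bar M_j\prod_{\ell\in S_j}2d\,w_\ell(t).
$$

At time $t$, a complex value of a fast layer is *admissible* if $\|W_\ell\|\le2d\,w_\ell(t)$. Expanding $M_j$ around its initial slow layers shows that, for all admissible values,

$$
\|Y_j^0\|\,\|M_j\|\,\|X_j^0\|\le N_j(t). \tag{7}
$$

**Lemma 8 (Good initialization).** The constants $C_0$ and $C_1$ can be chosen so that, w.h.p., all $X_j$ and $Y_j$ are good, and $|F_j^0|\ge N_j(0)/D$ for $j=1,\dots,J$.

*Proof.* We first show that, for any $C_0$ and all large enough $C_1$, a window or a pair is bad with probability at most $C'd^2\theta$. Here $C'$ may depend on $C_1$. Note that $m\theta\le C_1d+1$.

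The relative change of a window is at most $\sum_{S\ne\emptyset}\rho^{|S|}\Pi_S/\Pi_\emptyset$. By Lemma 7 and subadditivity of the square root, its moment of order $1/2$ is at most

$$
(1+C\sqrt{d\rho})^m-1\le Cm\sqrt d\,\theta^{7/2}.
$$

So the first condition in (6) fails with probability at most $Cm\sqrt d\,\theta^2$.

The second condition is trivial for $d=1$ and for the last window. Otherwise, all layers of the window have norm at most $\log L$, except with probability smaller than any power of $1/L$. An admissible change then moves $\Lambda^2W_\ell$ by at most $3\rho\log L\le3\theta^6$. The same expansion gives $\sup\|\Lambda^2X\|\le2\|\Lambda^2X^0\|$, except with probability $Cm\sqrt d\,\theta^3$.

By (5), for $i\ne j$ the ratio $|X^0e_i\wedge X^0e_j|/|X^0e_i|^2$ is a product of $m$ independent copies of $Z=\chi_{d-1}/\chi_d$. We have $\mathbb EZ=1$, the variable $Z$ is not constant, and $\sqrt d(Z-1)$ has a nondegenerate normal limit. Hence $\mathbb E\sqrt Z=1-\frac12\mathbb E(1-\sqrt Z)^2\le e^{-c/d}$, and

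$$
\mathbb E\big(\|\Lambda^2X^0\|/\|X^0\|^2\big)^{1/2}\le d^2e^{-cm/d}.
$$

For large $C_1$, this ratio exceeds $D^{-10}/2$ with probability at most $\theta$.

The top singular vectors of different windows are independent and uniform up to sign. So the overlap condition fails with probability at most $C\sqrt d\,\theta$. This proves the bound $C'd^2\theta$.

Different pairs are independent, and $L(C'd^2\theta)^q\to0$. So w.h.p. the two outer windows are good and no $q$ consecutive pairs are bad. Every block then has at most $3m(q+2)$ layers, of which at most $qb$ are fast.

Now fix one of the at most $L^2$ intervals that could be such a block, without conditioning on the cuts. For this interval,

$$
\frac{N(0)}{|F^0|}=\frac{\bar M}{\|M^0\|}\cdot\frac{\|M^0\|}{|v(Y^0)^\top M^0u(X^0)|}\cdot\prod_{\ell\text{ fast}}2d\,w_\ell(0).
$$

We bound the moment of order $1/2$ of each factor. For the first, Lemma 7 gives

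$$
(C\sqrt d)^{qb}(1+C\sqrt{d\rho})^{3m(q+2)}\le2(C\sqrt d)^{qb}.
$$

For the second we get $C\sqrt d$, because $v(Y^0)$ and $u(X^0)$ are uniform, independent, and independent of $M^0$. For the third we get $(C\sqrt d)^{qb}$.

In all three cases of the theorem, these bounds are at most a power of $L$ whose exponent does not depend on $C_1$. Markov's inequality and a union bound finish the proof, with $C_0$ independent of $C_1$. ∎

### C.3 Reduction to a chain

We work on the event of Lemma 8. Fix a time $t$ and omit it from $w_\ell$ and $N_j$. A real point $W$ is *regular* if

- every slow layer is within operator distance $\rho/2$ of its initial value;
- $\|W_\ell\|\le\frac32d\,w_\ell$ for every fast layer;
- $|F_j|\ge N_j/(6D)$ for $j=1,\dots,J$.

It is *strictly regular* if this holds with $\rho/4$, $d\,w_\ell$ and $N_j/(3D)$.

For a direction $\Delta=(\Delta_2,\dots,\Delta_L)$, define

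$$
[\Delta]_{\rm s}=\max_{\ell\text{ slow}}\frac{\|\Delta_\ell\|}\rho,\qquad [\Delta]=\sum_{\ell\text{ slow}}\frac{\|\Delta_\ell\|}\rho+\sum_{\ell\text{ fast}}\frac{\|\Delta_\ell\|}{d\,w_\ell}.
$$

We use Cauchy's estimate in the following form. Suppose a function is holomorphic and bounded by $K$ on the admissible set. At a regular point, its first and second derivatives along $\Delta$ are $O(K[\Delta])$ and $O(K[\Delta]^2)$. If it depends only on slow layers, $[\Delta]$ can be replaced by $[\Delta]_{\rm s}$.

**Lemma 9 (Blocks decouple).** At a regular point the following hold.

1. $a/|a|=\pm v_1+O(\theta^2)$ and $|\partial_\Delta a|\le CD[\Delta]\,|a|$.
2. Let $z\neq 0$ be fixed with $|\langle z,v_1\rangle|\ge\theta|z|$. For $0\le j\le J$ and $\Delta$ supported on $I_j$,

$$
\partial_\Delta\log|F_j|=\partial_\Delta\log|a^\top z|+O\big([\Delta]_{\rm s}+[\Delta]/D\big).
$$

Moreover, on a neighborhood of radius $L^{-O(1)}$ of a strictly regular point, $|a|$ varies by at most a factor $2$, and all first and second partial derivatives of $a$ are at most $L^{O(1)}|a|$. These exponents depend only on $C_0$.

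*Proof.* **One block.** For a unit vector $\beta$, put

$$
\mu_j(\beta)=\frac{u(X_j^0)^\top X_j\beta}{u(X_j^0)^\top X_jv_j}.
$$

By (6), this is holomorphic on the admissible set and equals $\langle v_j,\beta\rangle+O(\theta^3)$.

Pair the vector $X_j\beta-\mu_j(\beta)X_jv_j$ with any unit vector, and multiply by the denominator of $\mu_j$. The result is a $2\times2$ determinant, of magnitude at most $\|\Lambda^2X_j\|$. Hence

$$
|X_j\beta-\mu_j(\beta)X_jv_j|\le2D^{-10}\|X_j^0\|. \tag{8}
$$

Applying the same argument to $Y_j^\top$ gives a function $\nu_j(\alpha)=\langle u_j,\alpha\rangle+O(\theta^3)$. Using (7), for unit vectors $\alpha,\beta$,

$$
\alpha^\top B_j\beta=\nu_j(\alpha)\,\mu_j(\beta)\,F_j+O(D^{-10}N_j). \tag{9}
$$

The remainder is holomorphic on the admissible set. At a regular point, (9) gives $B_j/F_j=u_jv_j^\top+O(\theta^3)$ in operator norm.

**Propagation.** If $|\langle v_j,\beta\rangle|\ge\theta/2$, then $B_j\beta$ has direction $\pm u_j+O(\theta^2)$. This direction has overlap at least $\theta/2$ with $v_{j+1}$. The same holds backwards, starting from the scalar $u_J=\pm1$. This proves the claim about $a/|a|$.

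Let $\beta_j$ and $\alpha_j$ be the directions of $B_{j-1}\cdots B_1z$ and $(B_J\cdots B_{j+1})^\top$. We have just shown that $|\mu_j(\beta_j)|\ge\theta/3$ and $|\nu_j(\alpha_j)|\ge\theta/3$.

**Derivatives in one block.** Let $j\ge1$ and let $\Delta$ be supported on $I_j$. As a function of block $j$, the quantity $a^\top z$ is a constant multiple of $\alpha_j^\top B_j\beta_j$. Cauchy's estimate gives

$$
|\partial_\Delta\log|F_j||\le CD[\Delta],\qquad |\partial_\Delta\log|\mu_j\nu_j||\le C\theta^2[\Delta]_{\rm s}.
$$

Relative to the main term of (9), the remainder is $O(D^{-8})$ and its derivative is $O(D^{-8}[\Delta])$. Taking the logarithmic derivative of (9) proves part 2 for $j\ge1$.

**Derivatives of $a$.** Summing over blocks gives $|\partial_\Delta a^\top z|\le CD[\Delta]\,|a||z|$ for every $\Delta$. This applies to every $z$ within angle $\pi/4$ of $v_1$, which proves part 1. The same bound holds for $a'=(B_J\cdots B_2)^\top$.

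**The case $j=0$.** Take $|z|=1$ and write

$$
a^\top z=\mu_1(z)F_0+a'^\top\big(B_1z-\mu_1(z)B_1v_1\big).
$$

By (7) and (8), the vector in parentheses is holomorphic and $O(D^{-10}N_1)$. Also $|F_0|\ge\theta|a'||F_1|/3$ and $|\mu_1(z)|\ge\theta/2$. So, relative to the first term, the second is $O(D^{-8})$ and has derivative $O(D^{-7}[\Delta])$. Taking logarithmic derivatives proves part 2 for $j=0$.

**The neighborhood.** By Cauchy's estimate for $F_j$, all points within distance $L^{-O(1)}$ of a strictly regular point are regular. After shrinking the radius, part 1 controls $|a|$ and the first derivatives there. Each first partial derivative of $a$ is affine in each single weight. So second partial derivatives equal difference quotients of first ones, and the bound follows on the ball of half the radius. ∎

### C.4 Two properties of the update

Part 1 of the next lemma is a version of the average update bound of Xie and Li (2024).

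**Lemma 10 (Adam behaves like sign descent).** Consider one coordinate. Always $|U(t)|\le(1-\beta_2)^{-1/2}$.

1. If $|g(t)|\le e^L$ up to the end of a time interval $I$, then $\sum_{t\in I}(|U(t)|-1)\le CL$.
2. Fix $\zeta>1$ with $\beta_2\zeta^2<1$. If $|g(t-i)-g(t)|\le E\,i\,\zeta^i$ for $0\le i\le t$, then $g(t)U(t)\ge|g(t)|-C(E+\varepsilon)$.

*Proof.* The uniform bound follows from Jensen's inequality and $\beta_1\le\beta_2$.

For part 1, put $V_t=\mathbf v_t+\varepsilon^2$, with $\mathbf v_t=0$ for $t<0$. Let $\pi_i=(1-\beta_1)\beta_1^{i-1}$ for $i\ge1$, and $c_\beta=(\beta_2-\beta_1)/(1-\beta_2)$. Jensen's inequality gives $\mathbf m_t^2\le(1-\beta_1)\sum_{i\ge0}\beta_1^ig(t-i)^2$. Substituting $(1-\beta_2)g(t)^2=\mathbf v_t-\beta_2\mathbf v_{t-1}$, we obtain

$$
\frac{\mathbf m_t^2}{V_t}\le1+c_\beta\sum_i\pi_i\Big(1-\frac{V_{t-i}}{V_t}\Big)\le1+c_\beta\sum_i\pi_i\log\frac{V_t}{V_{t-i}} .
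$$

The sum over $t\in I$ of the $i$-th logarithm telescopes to at most $CLi$. Now use $x\le(1+x^2)/2$ and $|U(t)|\le|\mathbf m_t|/\sqrt{V_t}+C\beta_1^{t+1}$.

For part 2, the numerator of $U(t)$ is $g(t)+O(E)$ and the denominator is $|g(t)|+O(E+\varepsilon)$. This gives the claim when $|g(t)|$ exceeds a large multiple of $E+\varepsilon$. Otherwise it follows from $|U(t)|\le C$. ∎

### C.5 The trajectory

We write $\tilde O(x)$ for a quantity of magnitude at most $L^Cx$, where $C$ may depend on $C_0,C_1,k$ but **not on $C_2$**. We choose $C_2$ last, so that each of the finitely many $\tilde O(\gamma)$ bounds below is $o(1)$. Note that $T\gamma^2=\tilde O(1)$.

Put $G=|a|_1$ and $\bar G=2\max\{1,2|P_*|_\infty\}$. In all three cases $\delta L\ge\frac12\log^2L$ and $\delta L\gg\sqrt{L/d}$. By Proposition 1 and Chebyshev's inequality, w.h.p. $e^{-2\delta L}\le|a^0|\le e^{-\delta L/2}$. So we may assume

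$$
G(0)\le1,\qquad |F_0^0|\ge\tfrac12e^{-2\delta L},\qquad |W_1(0)|_\infty\le\log L .
$$

Suppose, for a contradiction, that

$$
|r(t)|_1\ge L^{-k}\quad\text{for all }t\le T. \tag{10}
$$

We prove the following by induction on $t\le T$.

- **(H1)** $|W_1(t)|_\infty\le L$, and $|W_\ell(t)|_\infty\le w_\ell(t)$ for $\ell\ge2$. Slow layers are within $\rho/4$ of their initial values.
- **(H2)** $G(t)\le\bar G$.
- **(H3)** $|F_j(t)|\ge\frac12|F_j^0|\prod_{\ell\in I_j}w_\ell(t)/w_\ell(0)$ for $j=0,\dots,J$.

By Lemma 8 and the definition of $N_j(t)$, (H1) and (H3) imply that $W(t)$ is strictly regular. They also give $G(t)\ge|F_0(t)|\ge\frac14e^{-4L}$, so $\varepsilon\le\gamma G(t)$.

All three statements hold at time $0$. Assume that they hold up to time $t<T$. Below, a "step" is any of the updates made from times $0,\dots,t$.

**Step 1: the weights.** By Lemma 9, all gradient entries so far are $\tilde O(1)$. Part 1 of Lemma 10 gives

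$$
|W_\ell(t+1)-W_\ell(0)|_\infty\le\eta_\ell(t+1+CL)\qquad(\ell\ge2).
$$

A slow layer has therefore moved by at most $2d\theta^8\le\rho/4$ in operator norm. For the input layer, summation by parts gives

$$
|W_1(t')|_\infty\le(1-\gamma)^{t'}\log L+1+CL\gamma\qquad(t'\le t+1).
$$

This proves (H1) at time $t+1$. From time $t_0=\lceil L/\gamma\rceil$ on, it also gives $|W_1|_\infty\le1+\tilde O(\gamma)$.

**Step 2: the updates are sign-like.** Put $z=-W_1r$. For $\ell\ge2$ we have $g_\ell=-\nabla_{W_\ell}(a^\top z)$, with $z$ held fixed.

By Lemma 9, one step changes $a$ and its first partial derivatives by $\tilde O(\gamma^2G)$. It changes $W_1$, $r$ and $z$ by $\tilde O(\gamma)$. So each gradient entry changes by $\tilde O(\gamma G)$, while $G$ changes by a factor $1+\tilde O(\gamma^2)$. Part 2 of Lemma 10 gives, at every step,

$$
\langle g_\ell,U_\ell\rangle\ge|g_\ell|_1-\tilde O(\gamma G)\qquad(\ell=1,\dots,L). \tag{11}
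$$

**Step 3: almost all steps favor a larger output.** Let $\Gamma=\langle r,P\rangle+G|r|_1$. This is the Frank–Wolfe gap of $P$ in the cube $[-G,G]^p$. From time $t_0$ on, $|P|_\infty\le(1+\tilde O(\gamma))G$, so $\Gamma\ge-\tilde O(\gamma G)$.

Call a step *productive* if it is made at time $t_0$ or later and

$$
-\langle r,P\rangle\ge G|r|_1/2 . \tag{12}
$$

By (10), an unproductive step at time $t_0$ or later has $\Gamma\ge GL^{-k}/2$.

We have $|g_1|_1=G|r|_1$ and $\langle g_1,W_1\rangle=\langle r,P\rangle$. By (4) and (11), one step changes the loss by at most $-\gamma\Gamma+\tilde O(\gamma^2G)$. The error term includes the quadratic term of the loss and the motion of layers $2,\dots,L$.

The quantity $\Theta=(\mathcal L-\mathcal L_0)/G$ is $\tilde O(1)$. One step changes it by at most

$$
-\gamma\Gamma/G+\tilde O(\gamma^2).
$$

Sum this from time $t_0$, and use $T\gamma^2=\tilde O(1)$. It follows that **at most $\tilde O(1/\gamma)$ steps are unproductive**, including the first $t_0$.

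**Step 4: $G$ stays bounded.** Convexity gives $\langle r,P-P_*\rangle\ge0$, and so $-\langle r,P\rangle\le|r|_1|P_*|_\infty$. By (12), $G\le2|P_*|_\infty$ at the start of every productive step. The last productive step and all unproductive steps together change $\log G$ by $\tilde O(\gamma)$. Since $G(0)\le1$, this proves (H2) at time $t+1$.

**Step 5: every block grows.** At a productive step,

$$
a^\top z=-\langle r,P\rangle\ge G|r|_1/2,\qquad |z|\le2\sqrt d\,|r|_1 .
$$

So the cosine between $a$ and $z$ is at least $1/(4\sqrt d)$. Part 1 of Lemma 9 then gives $|\langle z,v_1\rangle|\ge\theta|z|$, so part 2 applies.

By Euler's identity, $a^\top z=-\langle g_\ell,W_\ell\rangle\le|g_\ell|_1w_\ell$ for every $\ell\ge2$. Let $\Delta_\ell=-\eta_\ell U_\ell$ be the update. Using (10) and (11),

$$
\partial_{\Delta_\ell}\log(a^\top z)=\frac{\eta_\ell\langle g_\ell,U_\ell\rangle}{a^\top z}\ge\frac{\eta_\ell}{w_\ell}-\tilde O(\gamma^3).
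$$

Sum over $\ell\in I_j$ and apply part 2 of Lemma 9. The second-order Taylor term of $\log|F_j|$ is $\tilde O(\gamma^4)$, by Cauchy's estimate for $j\ge1$ and by Lemma 9 for $j=0$. Hence a productive step increases $\log|F_j|$ by at least

$$
\sum_{\ell\in I_j}\frac{\eta_\ell}{w_\ell}-\tilde O(\gamma^3)-C[\Delta]_{\rm s}-C[\Delta]/D . \tag{13}
$$

At an unproductive step, both the change of $\log|F_j|$ and the first term of (13) are $\tilde O(\gamma^2)$. So (13) holds there with $\tilde O(\gamma^2)$ in place of $\tilde O(\gamma^3)$.

We now add up the errors over all steps.

- By Step 3, the $\tilde O$ terms total $T\,\tilde O(\gamma^3)+\tilde O(1/\gamma)\,\tilde O(\gamma^2)=\tilde O(\gamma)$.
- The terms $[\Delta]_{\rm s}$ total at most $Cd\,\eta_{\rm slow}T/\rho\le Cd\theta$.
- For each layer, the sum over time of $\eta_\ell/w_\ell$ is at most $1+\log(2+\tau)$. So the terms $[\Delta]/D$ total at most $L^2/D$.

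All three totals are $o(1)$. Finally, $\eta_\ell/w_\ell(t')\ge\log\big(w_\ell(t'+1)/w_\ell(t')\big)$. Summing (13) therefore proves (H3) at time $t+1$, and the induction is complete.

**Step 6: contradiction.** Let $\mathcal K$ be the set of fast layers in cases (a) and (b), and $\mathcal K=I_0$ in case (c). The layers in $\mathcal K$ share one learning rate $\eta$. Since $|\mathcal K|\to\infty$, w.h.p. the average of $w_\ell(0)$ over $\mathcal K$ is at most an absolute constant $C$. By Jensen's inequality,

$$
\sum_{\ell\ge2}\log\frac{w_\ell(T)}{w_\ell(0)}\ge|\mathcal K|\log\Big(1+\frac{\eta T}C\Big).
$$

The right-hand side is at least $3\delta L$ in each case:

- In (a), $|\mathcal K|\ge L/(4C_1d\log L)$, $\eta T\ge L^{13C_1}$ and $\delta<1/d$.
- In (b), $|\mathcal K|\ge L/(4C_1d)$, $\eta T\ge\tau$ and $\delta<2$, so a large constant $\tau$ suffices.
- In (c), $|\mathcal K|=L-1$, $\eta T\ge\theta^8$ and $\delta\le\theta^9$.

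By (H3) with $j=0$, we get $G(T)\ge|F_0(T)|\ge\frac14e^{\delta L}$. This contradicts (H2).

Hence (10) fails. At some time $t\le T=L^{O(1)}$ we have $|r(t)|_1<L^{-k}$, and (1) gives

$$
\mathcal L(W(t))-\mathcal L_*\le CL^{-2k}\le L^{-k}.
$$

In case (a), $C_0$ and $C_1$ are absolute constants, so the exponent depends only on $k$. In case (b), $\eta_{\rm fast}/\eta_{\rm slow}=\tau L^{8\kappa/9}\le L^\kappa$. In case (c) there are no fast layers, so $\eta_2=\dots=\eta_L$. ∎
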